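# A SHORT PROOF OF THE GREEDY GUARANTEE FOR K-SPARSE WASSERSTEIN ROBUST VALUE FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

KW-DRO (Anonymous, 2026) replaces a search over all sets of at most $K$ failed agents by one greedy chain. Its main result states that fault damage under a convex monotone QMIX mixer is submodular, that the $k$-th greedy prefix has approximation ratio $\alpha_k=1-(1-1/k)^k$, and that the Wasserstein robust backup inherits the ratio $\min_{k\le K}\alpha_k$. We prove all three claims with two computations. Summing the definition of convexity gives both submodularity and the inequality that drives greedy selection. One recurrence, run against a random fault set, gives both approximation bounds. The proof invokes no result on submodular functions or linear programs. At radius $\rho>0$ it improves the backup constant to $\alpha_{\lceil\min(K,\rho)\rceil}$, so the greedy QMIX backup is exact when $\rho\le1$.

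## 1 INTRODUCTION

A robot fleet trained with VDN (Sunehag et al., 2018) or QMIX (Rashid et al., 2020) estimates its team value by mixing one utility per agent. When an actuator stalls, that agent's utility falls to the value of doing nothing. KW-DRO (Anonymous, 2026) trains against an adversary who stalls at most $K$ agents in each realization and at most $\rho$ on average. The adversary has combinatorially many choices, so the method restricts it to the prefixes of a greedy ordering.

The main result of that paper, its Lemma 1 together with its Corollary 2, bounds the loss from this restriction. The original proof derives diminishing returns from a four-point inequality for convex functions. It then cites the greedy theorem of Nemhauser et al. (1978), groups fault sets by cardinality, and compares two linear programs.

We shorten this route by stating each of its two basic inequalities in the form in which it is finally used. The contributions are:

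- **One convexity computation.** Groups of agents that fail together cause at most the sum of their separate damages. With two groups this is submodularity. With singleton groups it is the bound needed for greedy selection (Section 3.2).
- **One recurrence.** The greedy chain competes directly with any random fault set of bounded expected size. A deterministic set gives the per-cardinality guarantee, and the adversary's set gives the robust-backup guarantee (Sections 3.2 and 3.3).
- **A stronger conclusion.** The backup constant depends on $\lceil\min(K,\rho)\rceil$ in place of $K$ (Sections 3.3 and 3.4).

The entire proof of the main result is in Appendices A.2–A.4.

## 2 RELATED WORK

**Concavity and submodularity.** Fault damage is a sum of concave functions of nonnegative modular functions, a class known to be submodular (Stobbe & Krause, 2010; Bilmes & Bai, 2017). Our first computation is the classical proof that a concave function vanishing at zero is subadditive. The view of submodularity as subadditivity of all marginal functions appears in Lehmann et al. (2006), and its singleton form appears in Nemhauser et al. (1978).

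**Greedy subset selection.** The recurrence for the optimality gap is due to Nemhauser et al. (1978); see Dutta et al. (2026) for a recent survey. A fractional last step, and a product bound for steps of unequal length, come from the knapsack analyses of Wolsey (1982) and Khuller et al. (1999). The closest precedent for our second computation is Golovin & Krause (2011), who average the greedy inequality over a randomized competitor and obtain a bound of exponential form. Fahrbach et al. (2026, Lemma 4.2) run the recurrence against a fractional optimum for concave coverage.

**The shortest earlier route and positioning.** We know of no other written proof of the KW-DRO guarantee. We therefore also compare with the shortest proof we can assemble from the standard arguments, with the cited greedy theorem written out.

| Claim | Anonymous (2026) | Standard arguments | This paper |
|---|---|---|---|
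| Submodularity | four-point inequality | monotone increments of a concave function | one convexity sum |
| Bound by single-agent gains | inside the cited theorem | telescoping of diminishing returns | the same sum |
| Per-cardinality ratio | cited | gap recurrence | gap recurrence |
| Robust-backup ratio | aggregation and LP comparison | reduction to fixed cardinalities | the same recurrence |

Four arguments become two. The price is one use of the AM–GM inequality, needed only at noninteger budgets. The ingredients are classical and the standard route is already short, so the saving over it is modest. What we contribute is their arrangement and the sharper backup constant.

## 3 THEORY: GREEDY FAULT SELECTION FROM SUBADDITIVITY

### 3.1 Sparse Faults and the Greedy Chain

Fix agents $\mathcal N=\{1,\dots,N\}$, a limit $K\in\{1,\dots,N\}$, a radius $\rho\ge0$, and a successor state $s'$. Agent $i$ has best utility $q_i$ and stalled utility $\widetilde q_i\le q_i$. For $S\subseteq\mathcal N$, the vector $\boldsymbol q^S$ has entries $\widetilde q_i$ on $S$ and $q_i$ elsewhere. The mixer is

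$$f(\boldsymbol q)=\boldsymbol w_2^\top\sigma(W_1^\top\boldsymbol q+\boldsymbol b_1)+b_2. \tag{1}$$

Here $W_1$ and $\boldsymbol w_2$ are entrywise nonnegative, no parameter depends on $\boldsymbol q$, and $\sigma:\mathbb R\to\mathbb R$ is convex, nondecreasing, and applied coordinatewise. These are the hypotheses of Anonymous (2026), and they hold throughout. VDN is the case $f(\boldsymbol q)=\sum_iq_i$.

Define the damage and the marginal damage by

$$g(S)\triangleq f(\boldsymbol q)-f(\boldsymbol q^S),\qquad g(A\mid S)\triangleq g(S\cup A)-g(S)=f(\boldsymbol q^S)-f(\boldsymbol q^{S\cup A}). \tag{2}$$

Submodularity means that $g(\{i\}\mid T)\le g(\{i\}\mid S)$ whenever $S\subseteq T$ and $i\notin T$.

**Definition 1** (Greedy curve). *Let $S_0=\emptyset$. For $0\le j<K$, obtain $S_{j+1}$ by adding an agent $i\notin S_j$ that maximizes $g(\{i\}\mid S_j)$, with ties broken by any fixed rule. The greedy curve $G:[0,K]\to\mathbb R$ is the piecewise linear interpolation of the values $G(j)=g(S_j)$.*

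Put $\alpha_k\triangleq1-(1-1/k)^k$. Then $\alpha_1=1$, and $\alpha_k\ge1-e^{-1}$ because $1-1/k\le e^{-1/k}$.

### 3.2 Core Result: Greedy Against a Random Fault Set

Convexity of the activation enters only through the following lemma.

**Lemma 1** (Subadditive fault damage). *For pairwise disjoint $S,A_1,\dots,A_m\subseteq\mathcal N$,*

$$g(A_1\cup\dots\cup A_m\mid S)\le\sum_{l=1}^m g(A_l\mid S). \tag{3}$$

*Moreover, $g(\emptyset)=0$, and $g$ is monotone and submodular.*

At each hidden unit, a group responsible for a given fraction of the total drop in input causes, by itself, at least that fraction of the total drop in output. These fractions sum to one (Appendix A.2).

**Theorem 2** (Greedy guarantee at every budget). *Let $0<r\le K$ be real. Every random set $T\subseteq\mathcal N$ with $\mathbb E|T|\le r$ satisfies*

$$G(r)\ge\alpha_{\lceil r\rceil}\,\mathbb E\,g(T). \tag{4}$$

*In particular, for $k=1,\dots,K$,*

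$$g(S_k)\ge\alpha_k\max_{|S|\le k}g(S)\ge(1-e^{-1})\max_{|S|\le k}g(S). \tag{5}$$

*The chain costs $O(NK)$ mixer evaluations. For VDN, $g$ is modular and each $S_k$ attains the maximum in (5).*

By (3), the slope of $G$ after each integer is at least $1/r$ times the remaining gap to $\mathbb E\,g(T)$. Following the curve from $0$ to $r$ gives (4) (Appendix A.3).

### 3.3 Consequence for the Robust Backup

The full adversary chooses a random set $T$. The greedy adversary chooses a random index $J\in\{0,\dots,K\}$. Their optimal damages are

$$\begin{aligned}
\mathcal D^\star_{s'}(\rho)&\triangleq\max\{\mathbb E\,g(T):\ |T|\le K,\ \mathbb E|T|\le\rho\},\\
\mathcal D^{\rm gr}_{s'}(\rho)&\triangleq\max\{\mathbb E\,g(S_J):\ \mathbb EJ\le\rho\}.
\end{aligned} \tag{6}$$

Appendix A.1 matches this notation to the original formulation. Let $R$ be the reward, $\gamma\in[0,1)$ the discount, $P_0$ the nominal kernel, $d$ the terminal indicator, and $V_Q(s')=f(\boldsymbol q)$. For $\ell\in\{\star,{\rm gr}\}$, the backups are

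$$(\mathcal T_\ell Q)(s,\boldsymbol a)\triangleq R(s,\boldsymbol a)+\gamma\,\mathbb E_{s'\sim P_0(\cdot\mid s,\boldsymbol a)}\Big[(1-d(s'))\big(V_Q(s')-\mathcal D^\ell_{s'}(\rho)\big)\Big]. \tag{7}$$

At $\rho=0$ both damages vanish and the backups agree.

**Corollary 3** (Robust-backup guarantee). *Let $\rho>0$ and $n=\lceil\min(K,\rho)\rceil$. At every successor,*

$$\alpha_n\mathcal D^\star_{s'}(\rho)\le\mathcal D^{\rm gr}_{s'}(\rho)\le\mathcal D^\star_{s'}(\rho). \tag{8}$$

*Hence, at every $(s,\boldsymbol a)$,*

$$0\le(\mathcal T_{\rm gr}Q-\mathcal T_\star Q)(s,\boldsymbol a)\le\gamma(1-\alpha_n)\,\mathbb E_{s'}\big[(1-d(s'))\mathcal D^\star_{s'}(\rho)\big]. \tag{9}$$

*For VDN the two backups are equal.*

Since $n\le K$, this implies the original statement, whose constant is $\min_{k\le K}\alpha_k$. As there, both operators act on the same $Q$, and nothing is asserted about their fixed points.

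### 3.4 The Effective Fault Budget

**Proposition 4** (Closed form of the greedy backup). *For every $\rho\ge0$,*

$$\mathcal D^{\rm gr}_{s'}(\rho)=G(\min(K,\rho)).$$

*For VDN this is also $\mathcal D^\star_{s'}(\rho)$. If $\rho\le1$, both damages equal $\rho\max_i g(\{i\})$ for every mixer (1) and every $K$.*

This recovers Proposition 3 of Anonymous (2026) without the hull theorem used there (Appendix A.5). It also shows that the zero greedy–exhaustive gaps measured in that paper at $\rho\in\{0.5,1\}$ hold on every instance. A hull computation is needed only for general candidate lists, which Appendix A.6 treats.

## 4 CONCLUSION

The KW-DRO guarantee follows from subadditivity at each hidden unit and one recurrence along the greedy curve. Running that recurrence against the randomized adversary proves the per-cardinality and robust-backup bounds together. It also shows that $\lceil\min(K,\rho)\rceil$ controls both the approximation constant and the number of greedy rounds the backup needs.

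## A PROOFS

### A.1 Agreement with the Original Setup

Three observations translate the original notation into that of Section 3.

1. The mixer is nondecreasing and agents choose their actions separately. The best joint value with $S$ stalled is therefore $f(\boldsymbol q^S)=V_Q(s')-g(S)$.
2. The law of $T$ has only one coupling with the fault-free point mass. Its Wasserstein distance from that mass, under the Hamming metric, is therefore $\mathbb E|T|$.
3. Anonymous (2026) writes $\mathcal D^\star_{s'}(\rho)$ as the maximum of $\mathbb E\max_{|S|\le J}g(S)$ subject to $\mathbb EJ\le\rho$. This is the number in (6): given $T$, take $J=|T|$, and given $J$, take $T$ to be a best set of size at most $J$.

### A.2 Proof of Lemma 1 (Subadditivity)

By (1) and (2), each marginal damage is the $\boldsymbol w_2$-weighted sum of the output drops of the hidden units. Since $\boldsymbol w_2\ge0$, it suffices to prove (3) for one unit.

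Let $a$ be its preactivation at $\boldsymbol q^S$. Stalling $A_l$ lowers this by some $t_l\ge0$, because $W_1\ge0$ and $\widetilde q_i\le q_i$. Stalling all the groups lowers it by $t=\sum_lt_l$. If $t=0$, all output drops vanish. Otherwise $a-t_l=(1-t_l/t)\,a+(t_l/t)(a-t)$, so convexity gives

$$\sigma(a)-\sigma(a-t_l)\ \ge\ \frac{t_l}{t}\,\big[\sigma(a)-\sigma(a-t)\big].$$

Summing over $l$ proves (3).

Clearly $g(\emptyset)=0$. If $S\subseteq T$, then $\boldsymbol q^T\le\boldsymbol q^S$, and $f$ is nondecreasing, so $g(S)\le g(T)$. For $i\notin T$, inequality (3) with the groups $T\setminus S$ and $\{i\}$ reads

$$g(T\cup\{i\})-g(S)\le g(T)-g(S)+g(\{i\}\mid S),$$

which is submodularity. □

### A.3 Proof of Theorem 2 (Greedy Guarantee)

For $0\le j<K$, let $\lambda_j=G(j+1)-G(j)\ge0$. By the greedy rule, this is the largest single-agent gain at $S_j$. Monotonicity and (3), with the singletons of $T\setminus S_j$ as groups, give

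$$g(T)\le g(S_j\cup T)\le G(j)+|T|\,\lambda_j.$$

Put $D=\mathbb E\,g(T)\ge0$. Taking expectations gives $\lambda_j\ge(D-G(j))/r$. Hence, for $0\le\theta\le1$,

$$D-G(j+\theta)=D-G(j)-\theta\lambda_j\le\Big(1-\frac\theta r\Big)\big(D-G(j)\big). \tag{10}$$

Move from $0$ to $r$ in $n=\lceil r\rceil$ steps, of lengths $\theta_j=\min(1,r-j)$ for $0\le j<n$. The lengths sum to $r$, so the factors $1-\theta_j/r$ are nonnegative and have mean $1-1/n$. Iterating (10) from $G(0)=0$ and applying AM–GM yields

$$D-G(r)\le D\prod_{j=0}^{n-1}\Big(1-\frac{\theta_j}r\Big)\le\Big(1-\frac1n\Big)^nD.$$

This is (4). Taking $r=k$ and $T$ a fixed maximizer gives (5).

The chain takes $K$ rounds with at most $N$ new mixer evaluations each. For VDN, $g(S)=\sum_{i\in S}(q_i-\widetilde q_i)$. The set $S_k$ collects the $k$ largest of these nonnegative terms, so it is optimal. □

### A.4 Proof of Corollary 3 (Robust Backup)

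Let $r=\min(K,\rho)$. The index $J\in\{n-1,n\}$ with mean $r$ is feasible in (6) and has $\mathbb E\,g(S_J)=G(r)$. Every feasible $T$ has $\mathbb E|T|\le r$. Thus (4) gives

$$\mathcal D^{\rm gr}_{s'}(\rho)\ge G(r)\ge\alpha_n\mathcal D^\star_{s'}(\rho).$$

The upper bound in (8) holds because $T=S_J$ is feasible whenever $J$ is. Substituting (8) into (7) gives (9).

For VDN, $g(T)\le g(S_{|T|})$, and $J=|T|$ is feasible whenever $T$ is. The two damages are therefore equal. □

### A.5 Proof of Proposition 4 (Closed Form)

Suppose $j+2\le K$, and let $i$ be the agent added to $S_{j+1}$. Then

$$\lambda_{j+1}=g(\{i\}\mid S_{j+1})\le g(\{i\}\mid S_j)\le\lambda_j,$$

so $G$ is concave as well as nondecreasing. With $r=\min(K,\rho)$, Jensen's inequality gives $\mathbb E\,G(J)\le G(\mathbb EJ)\le G(r)$ for every feasible $J$. The index with mean $r$ supported on $\{\lfloor r\rfloor,\lceil r\rceil\}$ attains this value.

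The remaining claims are immediate at $\rho=0$. For $\rho>0$ they follow from Corollary 3, since $\alpha_1=1$ and $G(\rho)=\rho\max_ig(\{i\})$ on $[0,1]$. □

### A.6 Probability Allocation for Arbitrary Costs

The proofs above do not use the following standard fact, which is Theorem 7 of Anonymous (2026). We include it to cover that paper's general solver.

**Proposition 5** (Lower-hull allocation). *Let $(c_m,v_m)_{m=1}^M$ be points with $c_m\ge0$ and $c_1=0$. Let $h:[0,\max_mc_m]\to\mathbb R$ be their lower convex hull, $c^\star$ its leftmost minimizer, and $\bar c=\min(\rho,c^\star)$. Over probability vectors $\boldsymbol p$,*

$$\min\{\boldsymbol p^\top\boldsymbol v:\boldsymbol p^\top\boldsymbol c\le\rho\}=\min_{c\le\rho}h(c)=h(\bar c).$$

*An optimizer supported on the endpoints of a hull edge over $\bar c$ can be found in $O(M\log M)$ operations.*

*Proof.* The function $h$ is convex and piecewise linear, its vertices are among the given points, and $h(c_m)\le v_m$. It decreases up to its minimizer $c^\star$, which gives the second equality. For feasible $\boldsymbol p$, Jensen's inequality gives

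$$\boldsymbol p^\top\boldsymbol v\ge\sum_mp_mh(c_m)\ge h(\boldsymbol p^\top\boldsymbol c)\ge h(\bar c).$$

Equality holds for the mixture of the edge's endpoints with mean cost $\bar c$, which is a single atom if $(\bar c,h(\bar c))$ is a vertex. The hull of $M$ planar points is computable in $O(M\log M)$ operations (Andrew, 1979), and a linear scan then finds $c^\star$ and the edge. □
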